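# Population Size versus Number of Generations: Matching Bounds for Analytic Fitness Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the precision that global minimization on $[-1,1]^d$ can guarantee with $N$ generations of $p$ exact evaluations. The dimension $d\ge2$ is fixed. The fitness is analytic, bounded by a fixed and sufficiently large constant on a fixed complex neighborhood of the cube, and has oscillation at least one on the cube. Nothing is assumed about its level sets. Up to constants, the optimal worst-case number of correct digits is $p^{1/d+1/d^2+\dots+1/d^N}$ during the first $N_p\approx\log_d\log_2p$ generations, and $((N-N_p)p)^{1/(d-1)}$ afterwards. It is attained by an Estimation of Distribution Algorithm (EDA) that selects with a global surrogate model. No randomized algorithm does better, even if the fitness is promised to have exactly one local minimum. In particular, a uniform geometric rate on this class exists in dimension two and in no higher dimension.

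## I. INTRODUCTION

When each value of a fitness $f$ comes from a long simulation, the user has two resources: the number $p$ of evaluations that can run side by side, and the number $N$ of successive batches for which there is time. What precision can be guaranteed with them?

Gelly, Teytaud and Gagné [1] asked this question for EDA, and required global, non-asymptotic answers. They showed that the search region shrinks geometrically without losing the optima. Their result needs level sets in a VC class and a nesting hypothesis which they themselves judged too strong, and it comes with no lower bound. They also presented EDA as diversified Surrogate Model (SM) algorithms, and observed that theory gave no argument for surrogates that are global and richer than quadratic.

We answer the question for analytic fitnesses, with no hypothesis on the level sets. The algorithm is the following. The space $\mathcal H$, the constant $B$ and the uncertainty $\sigma$ are defined in Section II.

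1) Inputs: a population size $p$ and a fitness $f$. Set $D_0=[-1,1]^d$.
2) For $n=1,\dots,N$:
   - Draw $p$ points of $D_{n-1}$ one after the other, each anywhere in the region where $\sigma\ge\frac12\max_{D_{n-1}}\sigma$. Update $\sigma$ after each draw, which needs no fitness value.
   - Evaluate $f$ at these points. Let $\hat f_n$ be the interpolant of the whole archive with smallest norm in $\mathcal H$.
   - With $e_n=B\max_{D_{n-1}}\sigma$, set $D_n=\{z\in D_{n-1}:\hat f_n(z)\le\min_{D_{n-1}}\hat f_n+2e_n\}$.

In fixed dimension $d\ge2$, on a class of bounded analytic functions with oscillation at least one, this algorithm reaches precision $\exp(-c\Lambda(p,N))$, where $\Lambda$ is given by Equation 1. When the bound defining the class is large enough, every algorithm stays above $\exp(-C\Lambda(p,N))$ on some function with a single local minimum. With a total of $T$ evaluations, the optimal exponent is $T^{1/d}$ for one generation and $T^{1/(d-1)}$ for many.

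Earlier work falls into three groups.

- *Structured level sets.* Rates for optimization by classification or ranking [2], [3], [4] depend on the level sets. So do the bounds for Lipschitz functions in [5]. The nearly geometric rate of [6] needs a well-behaved unique optimum.
- *Worst case over a ball of functions.* On a convex symmetric class, adaptivity essentially does not help deterministic optimization [7], [8]. For bounded analytic functions, the optimal error is then $\exp(-\Theta(T^{1/d}))$; see [9] for kernel classes. The hard functions there are exponentially close to a constant. We show that excluding nearly constant functions changes the exponent.
- *Few batches.* A number $\log\log T$ of batches is known to suffice for noisy bandits [10], [11], where the rates are polynomial and come from averaging the noise.

To our knowledge, neither the exponent $1/(d-1)$ nor the dependence on $N$ was known.

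Elimination with maximum-uncertainty sampling is not new [6], [11]. Our determinant estimate follows the analysis of greedy bases [12], and uniform families of Weierstrass polydiscs were used for another purpose in [13]. Perturbing a function by polynomials that vanish at the queries goes back at least to [14].

Section II fixes the notation, Section III proves the two bounds, and Section IV derives the consequences for the parameters. The paper contains no experiments.

## II. DEFINITIONS AND NOTATIONS

Fix $d\ge2$, $r>0$ and $M\ge1$. Let $D=[-1,1]^d$, with uniform probability $\mu$. Let $U$ be the set of $z\in\mathbb C^d$ whose coordinates are all at distance less than $r$ from $[-1,1]$. The class $\mathcal A$ consists of the functions $f$ holomorphic on $U$ and real on $D$ such that
$$\sup_U|f|\le M,\qquad \max_Df-\min_Df\ge1 .$$
Every nonconstant function analytic near $D$ belongs to such a class after rescaling. Constants $c,C>0$ depend only on $d,r,M$, and may change from line to line.

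We measure the quality of $z\in D$ by
$$\operatorname{err}(z)=f(z)-\min_Df,\qquad \operatorname{quant}(z)=\mu\{f<f(z)\}.$$
A *$(p,N)$-algorithm* evaluates $N$ batches of $p$ points of $D$ and then outputs a point. Each decision is a measurable function of a random seed and of the values from earlier batches.

Let $N_p$ be the number of integers $n\ge1$ with $p^{d^{-n}}\ge2$. Thus $N_p=\lfloor\log_d\log_2p\rfloor$ for $p\ge2$. Define
$$\Lambda(p,N)=\Big(p^{\,1-d^{-N}}\max(1,N-N_p)\Big)^{1/(d-1)}. \tag{1}$$
We also write $\ell_n=p^{(1-d^{-n})/(d-1)}=p^{1/d+\dots+1/d^n}$. Then
$$\ell_0=1,\qquad \ell_n^d=p\,\ell_{n-1},\qquad \tfrac14p^{1/(d-1)}\le\ell_{N_p}\le p^{1/(d-1)}. \tag{2}$$
For $N\le N_p$, we have $\Lambda=\ell_N$. For $N>N_p$, $\Lambda$ is within a factor $2$ of $((N-N_p)p)^{1/(d-1)}$.

Let $\mathsf T_\alpha$ be the tensor Chebyshev polynomials. Choose $\rho>1$ such that the closed Bernstein ellipse of parameter $\rho^2$ lies within distance less than $r$ of $[-1,1]$. Let $\mathcal H$ be the Hilbert space with orthonormal basis $(\rho^{-|\alpha|}\mathsf T_\alpha)$.

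The Chebyshev coefficients of $f\in\mathcal A$ are at most $2^dM\rho^{-2|\alpha|}$, so $\|f\|_{\mathcal H}\le B:=2^dM(1-\rho^{-2})^{-d/2}$. The unit ball of $\mathcal H$ is uniformly bounded on a complex neighborhood $U'\subset U$ of $D$.

The uncertainty $\sigma(z)$ is the largest value at $z$ of a function in this unit ball that vanishes on the archive. Equivalently, it is the distance from the evaluation functional at $z$ to the span of those of the archive. Since $\hat f_n$ is an orthogonal projection of $f$, we have $|f-\hat f_n|\le B\sigma$.

## III. THEORETICAL RESULTS

Only evaluations are counted, and they are exact. The constants are independent of $p$ and $N$, but we do not estimate their dependence on $d$, $r$ and $M$.

### A. What the algorithm guarantees

**Theorem 1.** *For all $f\in\mathcal A$ and $p,N\ge1$, the set $D_N$ contains every global minimizer, and every $z\in D_N$ satisfies*
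$$\max\big(\mu(D_N),\operatorname{err}(z),\operatorname{quant}(z)\big)\le C\exp(-c\,\Lambda(p,N)).$$

Write $F=f-\min_Df$ and $S_\ell=\{z\in D:F(z)\le2Me^{1-\ell}\}$. Note that $S_\ell=D$ for $\ell\le1$. The main point is that $S_\ell$ is always exponentially thin in one direction, which makes interpolation on it cheaper by a factor $\ell$.

**Lemma 1.** *For each $f\in\mathcal A$, there are at most $C$ closed polydiscs in $U'$ with the following properties.*

- *In real orthonormal coordinates $(x,w)\in\mathbb C^{d-1}\times\mathbb C$, each is given by $|x|_\infty\le r_1$, $|w|\le r_2$, with $c\le r_1,r_2\le1$.*
- *The concentric polydiscs of half the radii cover $D$.*
- *Each carries a function $W(x,w)$, holomorphic in $x$ and a monic polynomial of degree $m\le C$ in $w$, whose roots lie in $|w|\le r_2/2$ and which satisfies $|W|\le C|F|$.*

*Proof:* By Montel's theorem, the functions $F$ form a compact set for locally uniform convergence on $U$. None of them is zero.

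Fix one of them, $F_0$, and a point $z_0\in D$ as origin. Take the $w$-axis along a real line on which $F_0$ does not vanish identically. Choose $r_2$ so that $F_0(0,w)\ne0$ for $0<|w|\le r_2$. Then choose $r_1$ so that $F_0$ has no zero on $\{|x|_\infty\le r_1,\ r_2/2\le|w|\le r_2\}$.

For all $F$ near $F_0$, $|F|$ is uniformly bounded below on this set. By Rouché's theorem, $F(x,\cdot)$ has a constant number $m$ of zeros in the disc. Let $W$ be the Weierstrass polynomial with these zeros. The maximum principle in $w$ bounds $W/F$. A finite subcover of the compact set of pairs $(F,z)$ concludes. ∎

At a point of $S_\ell$ we have $|W|\le Ce^{-\ell}$. For large $\ell$ this forces $m\ge1$, and $w$ is within $Ce^{-\ell/m}$ of a root. Integrating in $x$ gives
$$\mu(S_\ell)\le Ce^{-c\ell}. \tag{3}$$

**Lemma 2.** *For $1\le\ell\le\lambda$, there is a space of functions on $S_\ell$, of dimension at most $C\lambda^d/\ell$, that approximates every $g$ in the unit ball of $\mathcal H$ uniformly within $Ce^{-\lambda}$.*

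*Proof:* If $\ell$ is bounded by a constant, truncate the Chebyshev series at degree $C\lambda$.

Otherwise, work in one polydisc and set $j=\lceil2\lambda/\ell\rceil$. Let $g_j(x,\cdot)$ be the Hermite interpolant of $g(x,\cdot)$ at the roots of $W(x,\cdot)^j$. Its degree in $w$ is less than $mj$. For $|w|\le r_2/2$,
$$g(x,w)-g_j(x,w)=\frac1{2\pi i}\oint_{|\zeta|=r_2}\Big(\frac{W(x,w)}{W(x,\zeta)}\Big)^j\frac{g(x,\zeta)}{\zeta-w}\,d\zeta .$$
The ratio in parentheses has modulus at most $2^m$. So $g_j$ is holomorphic in $x$ and bounded by $e^{C\lambda}$. On $S_\ell$, the ratio is at most $Ce^{-\ell}\le e^{-\ell/2}$, so $|g-g_j|\le Ce^{-\lambda}$ there.

Truncate the Taylor series of $g_j$ in $x$ at degree $C'\lambda$. For $C'$ large, this adds an error at most $e^{-\lambda}$ on the half polydisc. The result lies in a space of dimension at most $Cj\lambda^{d-1}$. Finally, partition $S_\ell$ among the half polydiscs and take the direct sum of these spaces. ∎

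**Lemma 3.** *Each $D_n$ contains all the minimizers. Moreover, there is a constant $C_1\ge1$ such that, for $1\le\ell\le\ell'$ and $k<n$,*
$$D_k\subset S_\ell\quad\text{and}\quad(n-k)p\ge C_1\ell'^{\,d}/\ell\quad\Longrightarrow\quad D_n\subset S_{\ell'}.$$

*Proof:* We have $|f-\hat f_n|\le e_n$ on $D_{n-1}$. By induction, the minimizers are kept, and $F\le4e_n$ on $D_n$.

Apply Lemma 2 with $\lambda=C'\ell'$, and let $q\le C\lambda^d/\ell$ be a positive integer bounding the dimension. If $C_1$ is large in terms of $C'$, generations $k+1,\dots,n$ contain at least $2q$ points. These lie in $S_\ell$. Both $\sigma$ and the search regions decrease with time, so each point had uncertainty at least $e_n/(2B)$ when it was drawn.

Consider the evaluation map $\mathcal H\to\mathbb R^{2q}$ at $2q$ of these points. By Gram–Schmidt, the product of its singular values is at least $(e_n/2B)^{2q}$. Every singular value is at most $C\sqrt q$. By Lemma 2, the last $q$ are at most $C\sqrt q\,e^{-\lambda}$. Hence $e_n\le C\lambda^{d/2}e^{-\lambda/2}$. For $C'$ large, $4e_n\le2Me^{1-\ell'}$. ∎

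*Proof of Theorem 1:* Let $\gamma=C_1^{-1/(d-1)}$. We show by induction that $D_n\subset S_{\gamma\ell_n}$. This is trivial if $\gamma\ell_n\le1$. Otherwise, apply Lemma 3 with $\ell=\max(1,\gamma\ell_{n-1})$ and $\ell'=\gamma\ell_n$. By Equation 2, $C_1\ell'^{\,d}/\ell\le p$, as required.

Suppose now that $N>N_p$. With $\lambda_0=\gamma p^{1/(d-1)}/4$, Equation 2 gives $D_{N_p}\subset S_{\lambda_0}$. By Lemma 3, passing from $S_{2^i\lambda_0}$ to $S_{2^{i+1}\lambda_0}$ takes at most $2^{i(d-1)}$ generations. So $S_{2^j\lambda_0}$ is reached within $2^{j(d-1)}$ further generations. Take the largest $j$ with $2^{j(d-1)}\le N-N_p$.

In both cases, $D_N\subset S_{\gamma\Lambda/8}$. Equation 3 concludes. ∎

### B. What no algorithm can improve

**Theorem 2.** *Assume $M\ge2(2+r)^4$, and let $0<\varepsilon<1$. There is a constant $C_\varepsilon$, depending only on $d,r,M,\varepsilon$, with the following property. For all $p,N\ge1$ and every $(p,N)$-algorithm, some $f\in\mathcal A$ has exactly one local minimum point on $D$ and, with probability at least $1-\varepsilon$, the output $z$ satisfies*
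$$\min\big(\operatorname{err}(z),\operatorname{quant}(z)\big)\ge\exp(-C_\varepsilon\Lambda(p,N)).$$

The hard fitness has a random valley whose floor can only be located slowly. A small pit is hidden beside the floor, and a slope too faint to be detected leads to it.

Write $z=(x,y)$ with $x\in X=[-1,1]^{d-1}$. Let $\nu$ be the product arcsine law on $X$. Set $a=1+r$, and let $\Delta_s$ be the closed polydisc of radius $s$. We may assume that the algorithm never repeats a query.

We use two standard facts about a Gaussian series $\sum\xi_je_j$. Its *Cameron–Martin space* is the Hilbert space with orthonormal basis $(e_j)$.

- **(G1)** Given finitely many linear observations, the conditional standard deviation of a linear functional is its norm on the subspace of the Cameron–Martin space where the observations vanish.
- **(G2)** For adaptively chosen observations, the conditional law, and the density of the answers where they are nondegenerate, are obtained by treating the chosen points as fixed. This follows by conditioning on one answer at a time.

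**Step 1: two polynomial inequalities.** Let $\|q\|$ be the largest modulus of a coefficient of the polynomial $q$. If $q\neq0$ is univariate of degree at most $K$, there are $t_1,\dots,t_K\in[-1,1]$ such that
$$|q(t)|\ge4^{-K}\|q\|\prod_{j=1}^K\frac{|t-t_j|}2\qquad(t\in[-1,1]). \tag{4}$$
Indeed, if $q=q_0\prod(t-\zeta_j)$, then $\|q\|\le2^K|q_0|\prod\max(1,|\zeta_j|)$. If $t_j$ is the point of $[-1,1]$ nearest to $\zeta_j$, then $|t-\zeta_j|\ge\frac14\max(1,|\zeta_j|)\,|t-t_j|$. Any missing $t_j$ can be chosen freely.

The arcsine average of $\ln(|t-t_j|/2)$ equals $-\ln4$. Applying Equation 4 to one variable at a time, we get, for $q(x)$ of degree at most $K$ in each variable,
$$\int\ln|q|\,d\nu\ge\ln\|q\|-CK. \tag{5}$$

**Step 2: the valley is located slowly.** With independent standard Gaussians $\xi_\alpha$, let
$$G(z)=y+\frac{2^{-d}}{20}\sum_\alpha\xi_\alpha\Big(\frac z{24a}\Big)^\alpha,\qquad \Omega=\Big\{\sup_{\Delta_{12a}}|G-y|<\tfrac1{10}\Big\}.$$
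Markov's inequality gives $\Pr(\Omega)\ge1/2$. On $\Omega$, Rouché's theorem shows that $G(x,\cdot)$ has a single zero $\varphi(x)$ in $|y|\le12a$, for each $x\in\Delta_{12a}$. The function $\varphi$ is holomorphic, real on $X$, and bounded by $1/10$. Cauchy's estimate gives $|\partial_yG-1|\le1/100$ on $D$.

**Lemma 4.** *Let a deterministic $(p,N)$-algorithm evaluate $G$. With probability at least $1/4$, the event $\Omega$ holds and there is a function $W$, holomorphic near $\Delta_{12a}$, real on $D$ and zero at every query, with*
$$\sup_{\Delta_{12a}}|W|\le1,\qquad\int\ln|W(x,\varphi(x))|\,d\nu\ge-C\Lambda(p,N).$$

*Proof:* Let $\sigma_n(z)$ be the conditional standard deviation of $G(z)$ after $n$ generations. On $D$, it is at most $1$ and $C$-Lipschitz, and $\sigma_0\ge c$. Define
$$I_n=\mathbb E\Big[\mathbf 1_\Omega\int\ln\frac1{\sigma_n(x,\varphi(x))}\,d\nu\Big].$$

*Anti-concentration.* Fix $x$, and let $t\in[-1,1]$ be determined by the first $n-1$ generations. Put $Z=\sigma_{n-1}(x,t)/|G(x,t)|$, with $0/0=0$. Given these generations, $G(x,t)$ is Gaussian. So $\Pr(Z>s)\le1/s$, and $\mathbb E\ln(1+Z)\le C$. On $\Omega$ we have $|G(x,t)|\le2|\varphi(x)-t|$, hence
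$$\sigma_{n-1}(x,\varphi(x))\le\sigma_{n-1}(x,t)+C|\varphi(x)-t|\le C(1+Z)\,|\varphi(x)-t|.$$
Consequently, for any such choice $t(x)$,
$$\mathbb E\Big[\mathbf 1_\Omega\int\ln\frac2{|\varphi(x)-t(x)|}\,d\nu\Big]\le I_{n-1}+C. \tag{6}$$

*One generation.* Let $b\ge1$ be an integer and $K=\lfloor(p/b)^{1/(d-1)}\rfloor$. Since $b(K+1)^{d-1}>p$, some real polynomial $Q$ with $\|Q\|=1$, of degree at most $K$ in each $x_i$ and at most $b-1$ in $y$, vanishes on generation $n$. It is determined by the earlier generations.

Multiplication by $Q$ has norm at most $e^{C(K+b-1)}$ on the Cameron–Martin space. By (G1),
$$\sigma_n\ge e^{-C(K+b-1)}\,|Q|\,\sigma_{n-1}.$$
Apply Equation 4 to $Q(x,\cdot)$, and Equation 6 to each of the $b-1$ resulting factors. Apply Equation 5 to a coefficient of $Q(x,\cdot)$ which, as a polynomial in $x$, has norm one. We obtain
$$I_n\le I_{n-1}+CK+(b-1)(I_{n-1}+C').$$
With $Y_n=I_n+C'$, this gives
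$$Y_n\le b\,Y_{n-1}+C(p/b)^{1/(d-1)}. \tag{7}$$
When $b=1$, Equation 6 is not used, so one polynomial can handle several generations at once:
$$Y_n\le Y_k+C((n-k)p)^{1/(d-1)}\qquad(k<n). \tag{8}$$

*Solving the recursion.* For $1\le n\le N_p$, we have $\ell_n/\ell_{n-1}=p^{d^{-n}}\ge2$. Take $b=\lceil\ell_n/(4\ell_{n-1})\rceil$ in Equation 7. By Equation 2,
$$\frac{Y_n}{\ell_n}\le\frac34\,\frac{Y_{n-1}}{\ell_{n-1}}+C.$$
Thus $Y_n\le C\ell_n$ for $n\le N_p$. Equation 8 with $k=N_p$ then gives $I_N\le C\Lambda$ for every $N$. By Markov's inequality, with probability at least $1/4$, both $\Omega$ and $\int\ln\sigma_N(x,\varphi(x))\,d\nu\ge-C\Lambda$ hold.

Fix such an outcome, and draw $W$ from the centered conditional law of $G$. It vanishes at all queries. Conditioning does not increase the variances of the coefficients, so $\mathbb E\sup_{\Delta_{12a}}|W|\le1$. Also $\mathbb E\ln|W(z)|=\ln\sigma_N(z)-C$. Some draw, divided by its supremum, is therefore suitable. ∎

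**Step 3: hiding a point of the valley.** From now on, $\Lambda=\Lambda(p,N)$ is assumed larger than a constant $\Lambda_0$. This restriction is removed in Step 5. For a large constant $C_2$, set
$$\delta=e^{-C_2\Lambda},\qquad r_0=\delta^{4d+11}.$$
With new independent standard Gaussian vectors $\xi'_\alpha,\xi''_\alpha\in\mathbb R^{2d}$, define
$$A(x)=\sum_\alpha w_\alpha\xi'_\alpha\mathsf T_\alpha(x),\qquad R(z)=\sum_\alpha\xi''_\alpha\Big(\frac z{2a}\Big)^\alpha,\qquad P=A+GR,$$
where $w_\alpha=\min(\delta,(6a)^{-|\alpha|})$. Draw $x_0$ independently from $\nu$. We call this the *null law*. The *planted law* is the same, except that $A$ is conditioned on $A(x_0)=0$.

We now let algorithms output a list of at most $p$ points. The list *misses* if all its points satisfy $|x-x_0|>r_0$.

**Lemma 5.** *There is a constant $c_2>0$ such that, for every deterministic $(p,N)$-algorithm that observes $(G,P)$ at its queries, the planted law gives*
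$$\Pr(\Omega\text{ holds and the list misses})\ge c_2.$$

*Proof:* Work first under the null law. Given $G$ and all the answers, let $m(x)$ be the conditional mean of $A(x)$, and let $V(x)$ be the conditional variance of each component. Both $V(x)$ and the prior variance are at most
$$\bar V:=\sum_\alpha w_\alpha^2\le C\delta^2(\ln1/\delta)^{d-1}.$$

Given $(A,R)$, the value $P(z)$ is a function of $G(z)$. So Lemma 4 applies. On its event, let $q(x)$ be a real polynomial of degree at most $\lceil\Lambda\rceil$ in each variable, and set
$$A_q(x)=q(x)\,W(x,\varphi(x)),\qquad R_q=\frac{qW-A_q}{G}.$$
Both functions are holomorphic on $\Delta_{12a}$. They are bounded there by $e^{C\Lambda}\|q\|$; for $R_q$, use the maximum principle in $y$. Moreover, $A_q+GR_q=qW$ vanishes at every query. By Jensen's inequality, Lemma 4 and Equation 5,
$$\|A_q\|_{L^2(\nu)}\ge e^{-C\Lambda}\|q\|.$$

Consider the Cameron–Martin norm for one component of $(A,R)$. We have $w_\alpha^{-2}\le\delta^{-2}+(6a)^{2|\alpha|}$. The usual bounds on Chebyshev and Taylor coefficients then give
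$$\|(A_q,R_q)\|^2\le2^d\delta^{-2}\|A_q\|_{L^2(\nu)}^2+e^{C\Lambda}\|q\|^2\le2^{d+1}\delta^{-2}\|A_q\|_{L^2(\nu)}^2 .$$
The last inequality fixes $C_2$.

These pairs form a space of dimension at least $\Lambda^{d-1}$ on which all observations vanish. Take an orthonormal basis of it. By (G1) and Bessel's inequality,
$$\int V\,d\nu\ge2^{-d-1}\delta^2\Lambda^{d-1}\ge2c_1\bar V$$
for a constant $c_1>0$. Hence, with probability at least $c_1/4$, both $\Omega$ and $V(x_0)\ge c_1\bar V$ hold.

Next, $\mathbb E|m(x_0)|^2\le2d\bar V$. So $|m(x_0)|^2\le16d\bar V/c_1$, except with probability $c_1/8$. The list is independent of $x_0$, so it misses except with probability $Cp\sqrt{r_0}$. Since $p\le\Lambda^d$, this is at most $c_1/16$. All these events therefore hold together with probability at least $c_1/16$.

Finally, condition on $G$ and $x_0$. Almost surely $G\ne0$ at every query, so the values of $P$ and $A(x_0)$ are jointly nondegenerate. By (G2) and Bayes' formula, the planted density of the answers divided by their null density equals the posterior density of $A(x_0)$ at zero divided by its prior density at zero. This ratio is at least
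$$\exp\big(-|m(x_0)|^2/(2V(x_0))\big),$$
which is at least $\exp(-8d/c_1^2)$ on the event above. ∎

**Step 4: a fitness with one local minimum.** Set $\kappa=\delta^{12d+30}$ and $\beta=\delta^{18d+45}$. Under the planted law, define
$$H=G^2+2\beta G+\kappa^2|P|^2,\qquad f_\eta=2G^2H+\eta|x-x_0|^2 .$$
For complex arguments, the squared norms here are read as sums of squares.

**Lemma 6.** *On $\Omega$, outside an event of probability $C\delta$, the following holds for all sufficiently small $\eta>0$. The function $f_\eta$ belongs to $\mathcal A$ and has exactly one local minimum point on $D$. Moreover, $\min_Df_\eta\le-\beta^4$, and $f_\eta\ge0$ wherever $|x-x_0|>r_0$.*

*Proof: A good event.* We have $|\mathsf T_\alpha|\le(3a)^{|\alpha|}$ on $\Delta_a$, and conditioning does not increase variances. So, except with probability $C\delta$, both $|A|$ and $|R|$ are at most $1/\delta$ on $\Delta_a$, and $x_0$ is farther than $r_0$ from the boundary of $X$.

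Use the coordinates $\omega=(x,g)$ with $g=G(x,y)$, and let $\omega_0=(x_0,0)$. By Cauchy's estimates, $P$ and its first two derivatives are bounded by $\Gamma=\delta^{-2}$.

For $x\in X$ and a unit vector $e\in\mathbb R^{d-1}$, let
$$\Psi(x,e)=\int_0^1DA(x_0+s(x-x_0))\,e\,ds.$$
Its $2d$ components are independent centered Gaussians. Testing (G1) on the affine function $x'\mapsto e\cdot(x'-x_0)$ shows that their standard deviations are at least $c\delta$.

Set $\tau=\delta^{2d}$. Take a net of the pairs $(x,e)$, of mesh $\tau/\Gamma$, with at most $C(\Gamma/\tau)^{2d-3}$ points. A union bound shows that $|\Psi|\ge\tau$ everywhere, except with probability
$$C(\Gamma/\tau)^{2d-3}(\tau/\delta)^{2d}=C\delta^6.$$
On the remaining event, $|A(x)|\ge\tau|x-x_0|$. Since $|A(x)|\le|P(\omega)|+\Gamma|g|$, we obtain
$$|(g,P(\omega))|\ge2t\,|\omega-\omega_0|,\qquad t:=\delta^{2d+3}. \tag{9}$$

*Convexity near $\omega_0$.* Let $\mathcal B$ be the closed ball of radius $r_0$ around $\omega_0$. On $\mathcal B$, we have $|P|\le\Gamma r_0$. By Equation 9, the derivative of $(g,P)$ on $\mathcal B$ has smallest singular value at least $2t-\Gamma r_0\ge t$. So the Hessian of $H$ on $\mathcal B$ is at least $2\kappa^2(t^2-\Gamma^2r_0)>0$. Also $H(\omega_0)=0$.

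*Behavior elsewhere.* We have $\partial_gf_\eta=2gJ$, where
$$J=4g^2+6\beta g+2\kappa^2|P|^2+2\kappa^2g\,P\cdot\partial_gP.$$
Since $\kappa^2\Gamma^2\le\beta$, each of the conditions $J\le0$ and $H\le0$ implies $-2\beta\le g\le0$ and $|P|\le2\beta/\kappa$. By Equation 9, this forces $\omega\in\mathcal B$. In particular, $f_\eta\ge0$ when $|x-x_0|>r_0$.

At $\omega_1=(x_0,-\beta)$, we have $H\le-\beta^2/2$, so $f_\eta(\omega_1)\le-\beta^4$. On the face $y=1$, we have $f_\eta\ge2(0.9)^4>1$. On $U$, we have $|f_\eta|\le2(a+1)^4\le M$. Thus $f_\eta\in\mathcal A$.

*Local minima.* In each of the following cases, $\omega$ is not a local minimum.

1) If $g=0$ and $x\ne x_0$, move $x$ toward $x_0$, keeping $g=0$.
2) If $\omega=\omega_0$, use $f_\eta(x_0,g)=4\beta g^3+O(g^4)$.
3) If $g\ne0$ and $J>0$, move $g$ toward zero.
4) If $\omega\in\mathcal B$, $g<0$ and $H\ge0$, move along the segment to $\omega_0$. Strict convexity of $H$ makes $g^2H$ strictly smaller, and $|x-x_0|$ does not increase.

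Hence all local minima lie in the open convex set $O=\{H<0\}$, on which $g<0$. There $f_0=-2e^{-h}$, where $h=-2\ln(-g)-\ln(-H)$. The function $h$ has a positive definite Hessian and tends to infinity at the boundary of $O$. Let $\omega_*$ be its minimizer.

A critical point $\omega\in O$ of $f_\eta$ minimizes the convex function $h+\lambda|x-x_0|^2$, where $\lambda=\eta e^{h(\omega)}/2$. Comparison with $\omega_1$ gives $h(\omega)\le h(\omega_1)$, so $\lambda=O(\eta)$. Comparison with $\omega_*$ then shows that all these critical points tend to $\omega_*$ as $\eta\to0$. On a fixed neighborhood of $\omega_*$, the Hessian of $f_\eta$ is positive definite. So the critical point is unique for small $\eta$. ∎

**Step 5: proof of Theorem 2.** The value $f_0(z)$ is a fixed function of $(G(z),P(z))$. So Lemma 5 applies to algorithms that evaluate $f_0$. We first transfer it to $f_\eta$ for small $\eta$.

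Fix the seed and $(x_0,A,R)$. The answer at $z$ is $\Phi_z(G(z))+\eta\psi(z)$, where $\Phi_z$ is a polynomial of degree four and $\psi(z)=|x-x_0|^2$.

For fixed distinct points $\mathbf z=(z_i)$, let $\gamma_{\mathbf z}$ be the Gaussian density of $(G(z_i))_i$. Restricted to $\Omega$, the law of $(\Phi_{z_i}(G(z_i)))_i$ has density
$$\pi_{\mathbf z}(u)=\sum_{v:\ \Phi_{z_i}(v_i)=u_i\ \forall i}\frac{\gamma_{\mathbf z}(v)\,\Pr(\Omega\mid G(z_i)=v_i\ \forall i)}{\prod_i|\Phi'_{z_i}(v_i)|}.$$
The event $\Omega$ is open, and changing $v$ translates the conditional law continuously. So $\pi_{\mathbf z}$ is lower semicontinuous at each $u$ for which no $u_i$ is a critical value of $\Phi_{z_i}$.

Let $\mathbf z(u)$ be the queries made when the answers are $u$. By (G2), and a change of variables in one coordinate at a time, the answers on $f_\eta$ have density
$$\pi_{\mathbf z(u)}\big(u-\eta\,\psi(\mathbf z(u))\big)$$
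on $\Omega$. Each $z_i(u)$ depends only on earlier answers, so the exceptional $u$ form a null set. Fatou's lemma and Lemma 5 now give, after averaging over the seed and $(x_0,A,R)$,
$$\liminf_{\eta\to0}\Pr(\Omega\text{ holds and the list produced on }f_\eta\text{ misses})\ge c_2 .$$

Combine this with Lemma 6, take $\eta$ small, and apply Fubini's theorem. We obtain one function $f\in\mathcal A$ with a single local minimum point and $\min f\le-\beta^4$, such that $f\ge0$ on the whole list with probability at least $c_2/2$. Functions of $\mathcal A$ are $C$-Lipschitz on $D$, so $\mu\{f<0\}\ge c\beta^{4d}$. Thus, with probability at least $c_2/2$, every listed point has both $\operatorname{err}$ and $\operatorname{quant}$ at least $e^{-C\Lambda}$.

Finally, take any $(p,N)$-algorithm, with no restriction on $\Lambda$. Choose an integer $k$ with $k^{1/d}>\Lambda_0$ and $(1-\varepsilon)^k\le c_2/2$. Run $k$ independent copies in parallel and list their outputs. This is a $(kp,N)$-algorithm, and
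$$\Lambda_0<\Lambda(kp,N)\le k\,\Lambda(p,N).$$
On the function just obtained for it, all copies fail with probability at least $c_2/2$. By independence, one copy fails with probability at least $1-\varepsilon$. This proves the theorem with $C_\varepsilon=Ck$. ∎

## IV. CONSEQUENCES FOR THE PARAMETERS

Assume $M\ge2(2+r)^4$, and let $T=Np$ be the total budget. The following statements concern the worst case over $\mathcal A$, up to constants in the number of correct digits.

- **Value of a generation.** Each of the first $N_p$ generations multiplies the number of digits by $p^{d^{-n}}$, where $n$ is its index. In the plane, one, two and three generations give $p^{1/2}$, $p^{3/4}$ and $p^{7/8}$ digits.
- **Splitting a budget.** The optimal number of digits is $T^{1/(d-1)}$. Taking $N=2\lceil\log_d\log_2T\rceil+2$ achieves it for large $T$, because then $N_p\le N/2$. Taking $N\le\frac12\log_d\log_2T$ does not.
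- **Selection.** A rule that keeps a fixed fraction of the volume gains the same factor per generation, whatever $p$ is. The selection rule above reaches volume at most $C\exp(-c\ell_n)$ after $n$ generations.
- **Geometric convergence.** For $d=2$ and $p=1$, the error is at most $Ce^{-cT}$ on all of $\mathcal A$, whatever the shape of the level sets. For $d\ge3$, no algorithm has such a guarantee.
- **Number of optima.** Promising a single local minimum does not change any of these orders.

## V. CONCLUSION

We have determined, up to constants in the exponent, the precision that can be guaranteed on $\mathcal A$ for every population size and number of generations. The main contributions are:

- a global and non-asymptotic guarantee for an EDA built on a global surrogate, with no hypothesis on the level sets;
- a matching lower bound for all randomized algorithms, even on functions with one local minimum;
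- a measure of what selection adds to a one-shot design, namely one dimension in the exponent.

Analyticity is a different hypothesis from those of [1], and our algorithm uses fitness values as well as ranks. The functions in Theorem 2 depend on the budget and on the algorithm, and are very badly conditioned. The theorem therefore does not exclude faster convergence on a fixed function, or on a subclass such as convex functions. The dependence of the constants on $d$ and $M$ remains open.
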